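\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tol}{\mathtt{tol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The number of restarts in residual-time Krylov subspace
evaluation of the $\varphi$ matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of restarts made by the residual-time Krylov subspace method for the
$\varphi$ matrix function is estimated from above and from below, in exact
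arithmetic and with exactly located restart times. Let $k$ be the number of
Arnoldi steps in each cycle, $\tau$ the length of the time interval times a
bound on the matrix norm, and $\eps$ the relative residual tolerance. For
matrices with numerical range in the right half plane and
$\eps\le\min\{1,1/\tau\}$, the worst-case number of restarts is
$1+(\tau/k)\eps^{-1/k}$ up to absolute constants. If the numerical range lies in
a sector of half-angle $\theta<\pi/2$, this product becomes a sum: for fixed $k$
and $\theta$, $\tau\ge k$ and $\eps\le1/2$, the worst case has order
$\tau+\eps^{-1/k}(\log(2+\tau))^{1-1/(2k)}$. As $\tau\to\infty$, the number of
restarts per unit of $\tau$, in the worst case over matrices and tolerances, has
order $k^{-2+2\theta/\pi}$ up to a factor of at most $\log 2k$.
\end{abstract}

\noindent\textbf{Key words.} phi matrix function, Krylov subspace methods,
residual-time restarting, Faber polynomials, worst-case complexity

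\smallskip
\noindent\textbf{AMS subject classifications.} 65F60, 65L05, 65Y20

\section{Introduction}
Actions of the $\varphi$ matrix function are a basic operation in exponential
time integration of large systems of differential equations \cite{HO,Survey}.
With $\varphi(z)=(e^z-1)/z$, $\varphi(0)=1$, the initial-value problem (IVP)
\begin{equation}\label{ivp}
y'(t)=-Ay(t)+g,\qquad y(0)=v,
\end{equation}
where $A\in\Rr^{n\times n}$ and $g,v\in\Rr^n$, is solved by
$y(t)=v+t\varphi(-tA)(g-Av)$. For large $n$ this vector is usually approximated
in a Krylov subspace. Convergence of such approximations is analyzed, in
chronological order, in \cite{DK,Kn,Saad,HL,BR,JAK}.

If only $k$ Arnoldi steps can be afforded at a time, the method has to be
restarted. One can restart on the error, see e.g.\ \cite{FGS}, or split the time
interval \cite{Sidje,JAK}. This paper is about the residual-time (RT)
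restarting, which is of the second kind. It follows the Krylov approximation in
time until its residual with respect to \eqref{ivp}, a notion going back to
\cite{CM,DGK,BGH}, is about to exceed a tolerance $\tol$, and then builds a new
subspace. Botchev and Knizhnerman \cite{ART} introduced it for the matrix
exponential, and Botchev, Knizhnerman and Tyrtyshnikov \cite{BKT} for the
$\varphi$ function. It has since been applied to second order equations
\cite{BKS} and to sketched Krylov methods \cite{KS}.

The main theoretical result of \cite{BKT} concerns matrices whose numerical
range $W(A)$ lies in the closed right half plane. It states that for every $k$
the number $J$ of restarts is finite and the error is at most $t\cdot\tol$. No
bound on $J$ is proved there, and we know of none in later work. A natural way
to estimate $J$, used informally in \cite{BKT}, is to apply an a priori bound
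for one cycle over and over. Put
\begin{equation}\label{par}
\tau=tL,\qquad \eps=\frac{\tol}{\|g-Av\|},\qquad
\Lambda=\log(2+\tau/k),\qquad\text{where } L\ge\|A\|.
\end{equation}
An a priori bound of the kind found in \cite{DK,HL,BR,BKT} uses the starting
vector only through its norm. For fixed $k$ and small $\eps$ it allows a step of
order $\eps^{1/k}/L$, and so leads to a count of order $\tau\eps^{-1/k}$, even
for symmetric $A$.

We show that this count is correct for the half plane, when
$\eps\le\min\{1,1/\tau\}$, and too large for every smaller sector. Our main
result, Proposition~\ref{p:main}, is as follows. If $W(A)$ lies in the sector
$|\arg z|\le\theta$, $0\le\theta<\pi/2$, and $\alpha=2-2\theta/\pi$, then for
every integer $m$ with $\max\{1,\log_2k\}\le m\le k$
\begin{equation}\label{main}
J\le C_\theta\Bigl(1+\frac{m^{\alpha-1}}{k^\alpha}\,\tau
+\eps^{-1/m}\Lambda^{1-1/(2m)}\Bigr).
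\end{equation}
The matrix may be singular and nonnormal, the data need not be smooth, and $m$
is a parameter of the analysis only. The term linear in $\tau$ does not contain
the tolerance. The reason is that the residual control keeps the stiff
components of the starting vectors near the level $\tol$ once the initial ones
have decayed, and the Arnoldi process adapts to this.

Furthermore, we construct problems on which the restarts can be counted from
below. They show that for each fixed $k$, $\tau\ge k$ and $\eps\le1/2$, bound
\eqref{main} with $m=k$ has the right order in $\tau$ and $\eps$ jointly,
including the power of the logarithm. They also show that the exponent $\alpha$
is best possible for every $\theta<\pi/2$. A gap of $(\log2k)^{\alpha-1}$
remains in the coefficient of $\tau$. For symmetric matrices we remove this
factor from the upper bound by capping the length of a cycle.

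The closest phenomenon known to us occurs in adaptive explicit Runge--Kutta
codes. By Hall's equilibrium theory \cite{Hall}, on stiff problems their step
size has equilibria at the stability boundary, whatever the tolerance. That
theory deals with a fixed stability polynomial near an equilibrium. Here the
polynomial depends nonlinearly on the current vector, and \eqref{main} covers
the whole run. Other borrowed tools are credited where they are used.

The paper is organized as follows. Section~\ref{s:method} describes the method
and its starting vectors. Section~\ref{s:res} gives residual estimates which
take the starting vector into account. They are used in Section~\ref{s:conv} to
bound the number of restarts. Section~\ref{s:low} presents the worst-case
problems, and Section~\ref{s:concl} concludes.

\section{The RT restarted Krylov subspace method}\label{s:method}
\subsection{Cycles and their number}
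By $\|\cdot\|$ we denote the 2-norm. For $0\le\theta\le\pi/2$ let
\[
K_\theta=\{\rho e^{\ii\phi}:\ 0\le\rho\le1,\ |\phi|\le\theta\},
\qquad \alpha=2-2\theta/\pi .
\]
We call \eqref{ivp} a \emph{problem of angle $\theta$} if $g\ne Av$,
$\|A\|\le L$ and $W(A)\subset LK_\theta$. Thus $\theta=0$ means that $A$ is
symmetric positive semidefinite, and $\theta=\pi/2$ is the setting of
\cite{BKT}. In all cases $\|e^{-sA}\|\le1$ for $s\ge0$.

Cycle $j=0,1,\dots$ begins at time $t_j$ with a vector $y_j(0)$, where $t_0=0$
and $y_0(0)=v$. Set $w_j=g-Ay_j(0)$ and $\beta_j=\|w_j\|$. Then $k$ Arnoldi
steps started with $w_j$ give
\[
AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T,\qquad w_j=\beta_jV_ke_1,
\]
where $[V_k\ v_{k+1}]$ has orthonormal columns and $H_k=V_k^TAV_k$ is upper
Hessenberg. We have $W(H_k)\subset W(A)$, $\|H_k\|\le L$, $h_{k+1,k}\le L$, and
\begin{equation}\label{exact}
q(A)w_j=\beta_jV_kq(H_k)e_1\qquad\text{for polynomials $q$ of degree }<k.
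\end{equation}
For $s\ge0$ the approximation of the cycle and its residual
$r_j=g-Ay_j-y_j'$ are
\begin{equation}\label{cycle}
\begin{gathered}
y_j(s)=y_j(0)+V_ku(s),\qquad u(s)=\beta_js\varphi(-sH_k)e_1,\\
r_j(s)=-\psi(s)v_{k+1},\qquad \psi(s)=h_{k+1,k}e_k^Tu(s).
\end{gathered}
\end{equation}
If $w_j=0$ or the Arnoldi process breaks down, the cycle is exact and
$r_j\equiv0$; all residual estimates below are then trivial. The RT rule is
\[
\delta_j=\sup\Bigl\{\delta\ge0:\ \max_{0\le s\le\delta}\|r_j(s)\|\le\tol\Bigr\},
\qquad t_{j+1}=t_j+\delta_j,\qquad y_{j+1}(0)=y_j(\delta_j),
\]
with no further cycle if $\delta_j=\infty$. The computed solution and its
residual are $\tilde y(t_j+s)=y_j(s)$ and $r(t_j+s)=r_j(s)$, $0\le s<\delta_j$.
As in \cite{BKT}, the \emph{number of restarts} on $[0,t]$ is the number of
cycles,
\[
J=\#\{j:\ t_j<t\}.
\]
We write $\Jj_\theta(k,\tau,\eps)$ for the supremum of $J$ over all problems of
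angle $\theta$, of any size $n$, with parameters \eqref{par}.

The algorithm in \cite{BKT} may also stop after fewer than $k$ Arnoldi steps if
these suffice for the whole remaining interval. This cannot increase $J$, so our
upper bounds cover it. The lower bounds are stated for the method as defined
above.

Dividing $A$, $g$, $\tol$ by $L$ and multiplying $t$ by $L$ does not change $J$,
and neither does multiplying $g$, $v$, $\tol$ by a common positive factor.
Unless stated otherwise, we therefore normalize
\begin{equation}\label{norm}
L=1,\qquad \tol=1,\qquad\text{so that}\qquad t=\tau,\qquad\beta_0=1/\eps .
\end{equation}

\subsection{The starting vector as a function of time}
Let $w(s)=g-A\tilde y(s)$, so that $w_j=w(t_j)$. Estimate \eqref{short} below is
known, cf.\ \cite{JAK}.

\begin{lemma}\label{l:basic}
For a problem of angle $\pi/2$,
\begin{gather}
\|r_j(s)\|\le\beta_js^k/k!,\label{short}\\
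\beta_j^2\le\eps^{-2}+j,\label{growth}\\
w(s)=e^{-sA}w_0+\int_0^sAe^{-\sigma A}r(s-\sigma)\,d\sigma .\label{duh}
\end{gather}
These relations remain true if cycles are ended before the times $\delta_j$.
\end{lemma}

\begin{proof}
For $i\ge1$ we have
$\psi^{(i)}(s)=\beta_jh_{k+1,k}e_k^T(-H_k)^{i-1}e^{-sH_k}e_1$. As $H_k$ is
Hessenberg, $\psi(0)=\dots=\psi^{(k-1)}(0)=0$. Also $|\psi^{(k)}|\le\beta_j$,
and \eqref{short} follows. Next,
$g-Ay_j(s)=\beta_jV_ke^{-sH_k}e_1+r_j(s)$ is an orthogonal sum. Hence
$\beta_{j+1}^2\le\beta_j^2+1$, which gives \eqref{growth}. Finally, $w$ is
continuous and $w'=-A\tilde y'=-Aw+Ar$ inside each cycle. This gives
\eqref{duh}.
\end{proof}

For real Ritz values a cycle has an explicit description. It rests on the
interpolation property of the Arnoldi approximation \cite{Saad} and on the
divided difference form of the residual \cite{JAK}. Given real nodes
$\xi_1<\dots<\xi_k$, let $q_s$ be the polynomial of degree $<k$ interpolating
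$f_s(z)=s\varphi(-sz)$ at these nodes, and put
\begin{equation}\label{PR}
P_s(z)=1-zq_s(z),\qquad R_s=P_s-\partial_sq_s .
\end{equation}
Then $P_s$ is the polynomial of degree $\le k$ interpolating $e^{-sz}$ at
$0,\xi_1,\dots,\xi_k$.

\begin{lemma}\label{l:real}
We have $R_s(z)=F(s)\prod_{i=1}^k(\xi_i-z)$, where $F(0)=0$ and $F'$ is the
convolution on $[0,\infty)$ of the functions $e^{-\xi_is}$. In particular, $F$
is strictly increasing. Moreover,
\begin{equation}\label{Perr}
P_s(z)-e^{-sz}=z\int_0^se^{-(s-\sigma)z}R_\sigma(z)\,d\sigma .
\end{equation}
If the $\xi_i$ are the eigenvalues of $H_k$ in cycle $j$, then
$g-Ay_j(s)=P_s(A)w_j$ and $r_j(s)=R_s(A)w_j$.
\end{lemma}

\begin{proof}
Both $P_s$ and $\partial_sq_s$ interpolate $e^{-sz}$ at the $\xi_i$, so $R_s$
vanishes there. Comparing the coefficients of $z^k$ gives
$F(s)=(-1)^{k-1}f_s[\xi_1,\dots,\xi_k]$. The Laplace transform of $F'$ is
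therefore $\prod_i(\zeta+\xi_i)^{-1}$. Relation \eqref{Perr} follows from
$P_0=1$ and $\partial_sP_s=-zP_s+zR_s$. The last assertion holds because
$y_j(s)=y_j(0)+q_s(A)w_j$ by \eqref{exact}.
\end{proof}

\section{Residual estimates by Faber polynomials}\label{s:res}
\subsection{An estimate with an arbitrary polynomial}
The first estimate replaces $\|w_j\|$ by $\|Q(A)w_j\|$, with a polynomial $Q$ of
our choice. Its proof adapts the resolvent argument of Hochbruck and Lubich
\cite{HL}.

\begin{proposition}\label{p:Q}
Consider a problem of angle $\pi/2$. Let $x>0$ and let $Q$ be a polynomial with
$1\le\deg Q\le k$ and no zeros on the line $\Re z=-x$. Then for $s\ge0$
\begin{equation}\label{Qest}
\|r_j(s)\|\le\frac{e^{sx}}{2\pi}\Bigl(1+\frac1x\Bigr)\|Q(A)w_j\|
\int_{\Re\zeta=x}\frac{|d\zeta|}{|\zeta|\,|Q(-\zeta)|}.
\end{equation}
\end{proposition}

\begin{proof}
The Laplace transform of $\psi$ is
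\begin{equation}\label{lap}
\hat\psi(\zeta)=\zeta^{-1}\beta_jh_{k+1,k}e_k^T(H_k+\zeta I)^{-1}e_1,
\qquad\Re\zeta>0 .
\end{equation}
Fix $\zeta$ with $\Re\zeta=x$ and write $Q(z)=Q(-\zeta)+(z+\zeta)q(z)$,
$\deg q<k$. By \eqref{exact} and the Arnoldi decomposition,
\begin{equation}\label{QA}
Q(A)w_j=\beta_jV_kQ(H_k)e_1+\beta_jh_{k+1,k}v_{k+1}e_k^Tq(H_k)e_1 .
\end{equation}
Since $Q(-\zeta)(H_k+\zeta I)^{-1}=(H_k+\zeta I)^{-1}Q(H_k)-q(H_k)$, we get
\[
\zeta Q(-\zeta)\hat\psi(\zeta)=
\bigl[h_{k+1,k}e_k^T(H_k+\zeta I)^{-1}V_k^T-v_{k+1}^T\bigr]Q(A)w_j .
\]
The row vector in brackets has norm at most $1/x+1$, because $W(H_k)$ lies in
the closed right half plane. It remains to invert the Laplace transform along
$\Re\zeta=x$, where $\hat\psi$ is absolutely integrable.
\end{proof}

\subsection{The sectorial case}
In this subsection $0\le\theta<\pi/2$, so that $1<\alpha\le2$, and all constants
depend on $\theta$ only. We use two published results. By the theorem of
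Crouzeix and Palencia \cite{CP}, $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$ for every
entire function $f$. Hence
\begin{equation}\label{CP}
\|f(A)\|\le3\max_{K_\theta}|f| .
\end{equation}
Next, let $\Phi$ map the exterior of $K_\theta$ conformally onto the exterior of
the unit disk, with $\Phi(\infty)=\infty$, $\Phi'(\infty)>0$, and let $\Phi_d$
be the Faber polynomial of degree $d$. Since $K_\theta$ is convex, the theorem
of K\"ovari and Pommerenke \cite{KP} gives
\begin{equation}\label{KP}
|\Phi_d(z)-\Phi(z)^d|\le1,\qquad z\notin K_\theta .
\end{equation}
(For the segment $K_0$ we have $\Phi_d=\Phi^d+\Phi^{-d}$.) Faber polynomials
are a standard tool for the Arnoldi method \cite{Kn,HL,BR}. Here we need a
version which vanishes at the vertex of the sector.

\begin{lemma}\label{l:faber}
There are constants $c_0>0$ and $B\ge1$ such that for every $d\ge1$ some
polynomial $p_d$ of degree $d$ satisfies
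\begin{align}
|p_d(z)|&\le\min\{1,d^\alpha|z|\}&&\text{for }z\in K_\theta,\label{pup}\\
|p_d(z)|&\ge c_0d^\alpha|z|&&\text{for }\Re z\le0,\ d^\alpha|z|\ge B.\label{plow}
\end{align}
\end{lemma}

\begin{proof}
Let $G=\log|\Phi|$, extended continuously by zero on $K_\theta$. The map
$\omega=(-z)^{1/\alpha}$ takes $\{|z|<1\}\setminus K_\theta$ onto the half disk
$|\omega|<1$, $\Re\omega>0$. As a function of $\omega$, $G$ is positive and
harmonic there and vanishes on the diameter. By reflection and Hopf's lemma,
$G/\Re\omega$ has a finite positive limit as $\omega\to0$. For $\Re z\le0$ we
have $\Re\omega\ge|z|^{1/\alpha}\cos(\pi/(2\alpha))$, and the cosine is
positive. Thus the function $(e^{G(z)/\alpha}-1)|z|^{-1/\alpha}$, which is
continuous and positive for $\Re z\le0$, $z\ne0$, has a positive lower limit at
$0$. It also has a positive limit at infinity. Consequently there are
$c_1,c_2>0$ with
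\[
e^{G(z)}\ge(1+c_1|z|^{1/\alpha})^\alpha\quad(\Re z\le0),\qquad
G(z)\le c_2|z|^{1/\alpha}\quad(|z|\le1).
\]
By \eqref{KP} and the maximum principle, $|\Phi_d|\le1+e^{dG}$ on $\Cc$. Put
$M=3+e^{c_2}$ and $p_d=(\Phi_d-\Phi_d(0))/M$. Then $|p_d|\le1$ on $K_\theta$ and
on the disk $|z|\le d^{-\alpha}$. Schwarz's lemma in this disk completes the
proof of \eqref{pup}. For $\Re z\le0$, $z\neq0$, \eqref{KP} and Bernoulli's
inequality give
\[
M|p_d(z)|\ge e^{dG(z)}-3\ge(1+c_1d|z|^{1/\alpha})^\alpha-3
\ge c_1^\alpha d^\alpha|z|-3 .
\]
So \eqref{plow} holds with $B=\max\{1,6c_1^{-\alpha}\}$ and
$c_0=c_1^\alpha/(2M)$.
\end{proof}

\begin{proposition}[A lower bound for the length of a cycle]\label{p:step}
Consider a problem of angle $\theta<\pi/2$. Let $m$ be an integer with
$\max\{1,\log_2k\}\le m\le k$, and put
\[
d=\lfloor k/m\rfloor,\qquad\Delta=md^\alpha,\qquad Q=p_d^m,\qquad
b(s)=\|Q(A)e^{-sA}w_0\| .
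\]
Then, with a constant $C_1$ depending on $\theta$ only, every cycle satisfies
\begin{equation}\label{step}
\delta_j\ge\frac{\Delta}{C_1\bigl(1+b(t_j)^{1/m}\bigr)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $0<s\le\Delta/B$ and apply Proposition~\ref{p:Q} with $x=m/s$. Since
$d^\alpha x=\Delta/s\ge B$, \eqref{plow} bounds the integral in \eqref{Qest} by
\[
(c_0d^\alpha)^{-m}x^{1-m}\int_{\Re\zeta=x}\frac{|d\zeta|}{|\zeta|^2}
=\pi\Bigl(\frac{s}{c_0\Delta}\Bigr)^m .
\]
Furthermore $1/x\le d^\alpha\le k^2\le4^m$. Therefore
\begin{equation}\label{rs}
\|r_j(s)\|\le\Bigl(\frac{4es}{c_0\Delta}\Bigr)^m\|Q(A)w_j\| .
\end{equation}
We now use the residual control in all earlier cycles. By \eqref{pup} and
\eqref{CP},
\[
\int_0^\infty\|Q(A)Ae^{-\sigma A}\|\,d\sigma\le
3\int_0^\infty\min\Bigl\{1,\frac{d^\alpha}{\sigma^2\cos^2\theta}\Bigr\}d\sigma
=\frac{6d^{\alpha/2}}{\cos\theta}\le\frac{6\cdot2^m}{\cos\theta}.
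\]
As $\|r\|\le1$, \eqref{duh} gives
$\|Q(A)w_j\|^{1/m}\le b(t_j)^{1/m}+12/\cos\theta$. Take
$C_1=\max\{B,48e/(c_0\cos\theta)\}$. If $s$ does not exceed the right-hand side
of \eqref{step}, then $s\le\Delta/B$, and \eqref{rs} gives $\|r_j(s)\|\le1$.
\end{proof}

\section{Convergence rate of the restarted method}\label{s:conv}
\subsection{The half plane}
In \cite{BKT} finiteness of $J$ is deduced from the positivity of each
$\delta_j$. One also has to exclude that $\sum_j\delta_j$ converges, and
\eqref{growth} does this.

\begin{proposition}\label{p:half}
For every problem of angle $\pi/2$ and every $k\ge1$,
\begin{equation}\label{half}
J\le1+\max\Bigl\{\frac{4\tau}{k}\,\eps^{-1/k},\
\Bigl(\frac{4\tau}{k}\Bigr)^{2k/(2k-1)}\Bigr\},
\end{equation}
and $\|y(t)-\tilde y(t)\|\le t\cdot\tol$. If $\eps\le\min\{1,1/\tau\}$, then
$J\le1+16(\tau/k)\eps^{-1/k}$.
\end{proposition}

\begin{proof}
From \eqref{short}, \eqref{growth} and $k!\ge(k/e)^k$ we obtain
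\begin{equation}\label{dlow}
\delta_j\ge(k/e)(\eps^{-2}+j)^{-1/(2k)} .
\end{equation}
If $M\ge1$ and $t_M<\tau$, summing over $j<M$ and using $e\sqrt2<4$ gives
\[
M\le\frac{e\tau}{k}(\eps^{-2}+M)^{1/(2k)}
\le\frac{4\tau}{k}\max\{\eps^{-1/k},M^{1/(2k)}\}.
\]
This proves \eqref{half}. The error bound, which is that of \cite{BKT}, follows
from $(y-\tilde y)'=-A(y-\tilde y)+r$. For the last assertion note that
$(4\tau/k)^{1/(2k-1)}\le(4/\eps)^{1/(2k-1)}\le4\eps^{-1/k}$.
\end{proof}

\begin{remark}
The lengths $\delta_j$ can tend to zero. For $k=1$ and
$A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ we have $H_1=0$,
$r_j(s)=-sAw_j$ and $\beta_{j+1}^2=\beta_j^2+1$, so that
$\delta_j=(\eps^{-2}+j)^{-1/2}$. For $\eps\le1$ this gives $J\ge\tau^2/4$. Thus
the second term in \eqref{half} is needed, at least for $k=1$.
\end{remark}

\subsection{The sector}
\begin{proposition}[Main result]\label{p:main}
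For each $0\le\theta<\pi/2$ there is a constant $C_\theta$ with the following
property. For every problem of angle $\theta$, all $\tau,\eps>0$, $k\ge1$, and
every integer $m$ with $\max\{1,\log_2k\}\le m\le k$, the RT restarted method
delivers an error of at most $t\cdot\tol$ after
\[
J\le C_\theta\Bigl(1+\frac{m^{\alpha-1}}{k^\alpha}\,\tau
+\eps^{-1/m}\bigl(\log(2+\tau/k)\bigr)^{1-1/(2m)}\Bigr)
\]
restarts.
\end{proposition}

\begin{proof}
The error is bounded in Proposition~\ref{p:half}. We use the notation of
Proposition~\ref{p:step}. Let $s_0=0$, $s_i=2^{i-1}\Delta$ for $i\ge1$, and
$I_i=[s_i,s_{i+1})$. Let $N$ be the largest index with $s_N<\tau$. The intervals
$I_0,\dots,I_N$ cover $[0,\tau)$, each has length $|I_i|\ge\Delta$, and their
total length is at most $\Delta+2\tau$.

The function $b$ is nonincreasing, because $e^{-sA}$ is a contraction commuting
with $Q(A)$. By \eqref{step}, the number of points $t_j$ in $I_i$ is thus at
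most
\[
1+C_1\frac{|I_i|}{\Delta}\bigl(1+b(s_i)^{1/m}\bigr)
\le(C_1+1)\frac{|I_i|}{\Delta}\bigl(1+b(s_i)^{1/m}\bigr).
\]
With $\chi_i(z)=(|I_i|/\Delta)^mQ(z)e^{-s_iz}$ we obtain
\begin{equation}\label{count}
J\le(C_1+1)\Bigl(1+\frac{2\tau}{\Delta}
+\sum_{i=0}^N\|\chi_i(A)w_0\|^{1/m}\Bigr).
\end{equation}
Let $z\in K_\theta$. By \eqref{pup}, $|\chi_0(z)|\le1$. For $i\ge1$ we have
$|I_i|=s_i$ and
\[
|\chi_i(z)|\le\Bigl(\frac{u_ie^{-u_i}}{\cos\theta}\Bigr)^m,\qquad
u_i=\frac{s_i|z|\cos\theta}{m}.
\]
Since $u_{i+1}=2u_i$ and $ue^{-u}\le2\int_{u/2}^ue^{-\sigma}d\sigma$, the sum of
the $u_ie^{-u_i}$ is at most $2$. Hence
$\sum_i|\chi_i(z)|\le(3/\cos\theta)^m$. Now average over all choices of signs,
as is usual for square function estimates (cf.\ \cite{McI}), and apply
\eqref{CP}:
\[
\sum_{i=0}^N\|\chi_i(A)w_0\|^2
=2^{-N-1}\sum_{\pm}\Bigl\|\sum_{i=0}^N\pm\chi_i(A)w_0\Bigr\|^2
\le9\Bigl(\frac{3}{\cos\theta}\Bigr)^{2m}\eps^{-2}.
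\]
By H\"older's inequality, the sum in \eqref{count} is at most
$(9/\cos\theta)(N+1)^{1-1/(2m)}\eps^{-1/m}$. Finally, $d\ge k/(2m)$ implies
$\Delta\ge k^\alpha m^{1-\alpha}/4$ and $\Delta\ge k/2$. The first inequality
bounds $\tau/\Delta$, and the second shows that $N+1$ is at most an absolute
constant times $\Lambda$.
\end{proof}

\begin{remark}
In practice $\delta_j$ is located only approximately. If each cycle is ended
anywhere in $[\delta_j/2,\delta_j]$, Lemma~\ref{l:basic} and
Proposition~\ref{p:step} are unaffected. Then \eqref{half} holds with $2\tau$ in
place of $\tau$, and Proposition~\ref{p:main} holds with $2C_\theta$.
\end{remark}

\subsection{The symmetric case with capped cycles}
For $\theta=0$ and the smallest admissible $m$, the linear term in \eqref{main}
has order $\tau k^{-2}\log2k$. A small change of the method removes the
logarithm. Below, $T_d$ is the Chebyshev polynomial of the first kind.

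\begin{proposition}\label{p:cap}
Consider a problem of angle $0$, and let cycle $j$ be ended after time
$\min\{\delta_j,k^2/(48L)\}$. Then $J\le48\tau/k^2+J_0$, where $J_0$ depends on
$k$ and $\eps$ only.
\end{proposition}

\begin{proof}
By \eqref{dlow}, the number of cycles starting before any given time is bounded
in terms of that time, $k$ and $\eps$. In particular, $r$ is defined on
$[0,\infty)$. Put $x=48/k^2$, $d=\lceil k/2\rceil$,
$\|w\|_*=\|(A+xI)^{-1/2}w\|$ and
\[
Q(z)=\frac{(1-T_d(1-2z))^2}{4d^2z}.
\]
This is a polynomial of degree $2d-1\le k$. It satisfies
$0\le Q(z)\le\min\{d^2z,1/(d^2z)\}$ on $(0,1]$ and $|Q(-x)|\ge d^2x\ge12$.

By Lemma~\ref{l:real}, $\psi$ has constant sign and $|\psi|$ increases. Hence
$|\psi(s)|\le e^{sx}x|\hat\psi(x)|$. By \eqref{lap}, $-x\hat\psi(x)v_{k+1}$ is
the $k$th conjugate gradient residual for the system with matrix $A+xI$ and
right-hand side $w_j$. By the optimality of conjugate gradients, its
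$*$-norm is at most $\|Q(A)w_j\|_*/|Q(-x)|$. Thus
$\|r_j(s)\|_*\le\frac14\|Q(A)w_j\|_*$ for $s\le1/x$. For these $s$ and $j\ge1$,
\eqref{duh} gives
\begin{equation}\label{volt}
\|r_j(s)\|_*\le\frac{d^2}{4t_j\eps\sqrt x}+\frac14\int_0^{t_j}
\min\Bigl\{\frac1{d^2},\frac{d^2}{\sigma^2}\Bigr\}\|r(t_j-\sigma)\|_*\,d\sigma .
\end{equation}
Let $\rho(s)$ be the supremum of $\|r(\sigma)\|_*$ over $\sigma\ge s$ and over
all problems of angle $0$ with the given $k$ and $\eps$. This function is
nonincreasing and bounded by $x^{-1/2}$; let $\rho_\infty$ be its limit. The
kernel in \eqref{volt} has integral $2$ over $(0,\infty)$ and no cycle is longer
than $1/x$. Dominated convergence gives $\rho_\infty\le\rho_\infty/2$, so
$\rho_\infty=0$. Since $\|r\|\le\sqrt{1+x}\,\|r\|_*$, we have $\|r\|\le1/2$
after a time depending on $k$ and $\eps$ only. Every cycle starting later has
length $1/x$.
\end{proof}

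\section{Worst-case test problems}\label{s:low}
All matrices in this section are real and normal, so $W(A)$ is the convex hull
of the spectrum. We take $v=0$ and $g=w_0$. Components of a vector are taken in
an orthonormal basis of eigenvectors, conjugate eigenvalues having conjugate
eigenvectors.

\subsection{Problems with stationary cycles}
We first construct problems in which all cycles have the same Ritz values and
the same length. They are counterparts of Hall's equilibria \cite{Hall} and of
the two-cycles of restarted conjugate gradients studied by Forsythe \cite{For}.
In the next lemma $\tol=1$ and $L$ is arbitrary.

\begin{lemma}\label{l:stat}
Let $0<\xi_1<\dots<\xi_k$, $\delta>0$, and let $P=P_\delta$, $R=R_\delta$ be
defined by \eqref{PR}. Suppose that finitely many points
$\lambda_l\in LK_\theta$ with weights $\nu_l>0$ form a system invariant under
complex conjugation, and
\begin{equation}\label{stat}
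|P(\lambda_l)|=1,\qquad\sum_l\nu_l=1,\qquad
\sum_l\frac{\nu_l}{\lambda_l-\xi_i}=0\quad(i=1,\dots,k).
\end{equation}
Then there is a problem of angle $\theta$ with eigenvalues $\lambda_l$ and
$\eps^{-2}=\sum_l\nu_l|R(\lambda_l)|^{-2}$ in which $\delta_j=\delta$ for all
$j$.
\end{lemma}

\begin{proof}
No $\lambda_l$ is a zero of $R$, since $|P(\xi_i)|<1$. Take a real normal $A$
with eigenvalues $\lambda_l$ and a real $w_0$ whose components have squared
moduli $\nu_l|R(\lambda_l)|^{-2}$. Then $\|R(A)w_0\|=1$. For $\deg q<k$, partial
fractions and \eqref{stat} give
\[
(R(A)w_0)^*q(A)w_0=\sum_l\nu_l\,q(\lambda_l)/R(\lambda_l)=0 .
\]
So the Arnoldi process does not break down, and $R(H_k)e_1=0$ by \eqref{QA}. As
$e_1$ is a cyclic vector of $H_k$, the eigenvalues of $H_k$ are the $\xi_i$. By
Lemma~\ref{l:real}, $\|r_0(s)\|=F(s)/F(\delta)$ is strictly increasing, whence
$\delta_0=\delta$. The components of $w_1=P(A)w_0$ have the same moduli as those
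of $w_0$, and the argument repeats.
\end{proof}

The number $2k^2$ in the next result is the classical real stability boundary of
$k$-stage Chebyshev methods \cite[Section~IV.2]{HW}.

\begin{proposition}[The symmetric case]\label{p:cheb}
For all $k\ge1$ and $0<\eps<1$ there is a problem of angle $0$ and size $k+1$ in
which all cycles have the same length $\delta$, with
\[
2k^2<\delta L\le2k^2+\frac{k\eps^2}{1-\eps^2}.
\]
In particular, $\Jj_0(k,\tau,\eps)\ge\tau/(3k^2)$ for $\eps\le1/2$.
\end{proposition}

\begin{proof}
Let $L=1$, $P(z)=T_k(1-2z)$ and $\lambda_l=\sin^2(l\pi/(2k))$, $l=0,\dots,k$.
Then $P(\lambda_l)=(-1)^l$ and $P'(0)=-2k^2$. Put
$\omega_0=\omega_k=1/(2k)$ and $\omega_l=1/k$ otherwise. The numbers
$(-1)^l\omega_l$ are proportional to the divided difference weights at these
Chebyshev points, so
\begin{equation}\label{disc}
\sum_l(-1)^l\omega_lq(\lambda_l)=0\qquad\text{if }\deg q<k .
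\end{equation}
By Rolle's theorem, $P(z)-e^{-\delta z}$ has at most $k+1$ real zeros counted
with multiplicity. For $\delta>2k^2$ it vanishes at $0$, is positive just to the
right of $0$, and has sign $(-1)^l$ at $\lambda_l$, $l\ge1$. Hence it has
exactly one zero $\xi_i$ in each $(\lambda_{i-1},\lambda_i)$. These zeros are
simple and depend continuously on $\delta$. With these nodes, $P=P_\delta$.

Let $R=R_\delta$ and
$\nu_l=(-1)^l\omega_lR(\lambda_l)=\omega_l|R(\lambda_l)|$. Applying
\eqref{disc} to $R-P$ and to $R(z)/(z-\xi_i)$ verifies \eqref{stat}.
Lemma~\ref{l:stat} gives a problem with cycles of length $\delta$ and with
\[
\|w_0\|^2=S(\delta):=\sum_l\omega_l/|R(\lambda_l)| .
\]
It remains to solve $S(\delta)=\eps^{-2}$. By \eqref{Perr} and the monotonicity
of $F$, for $l\ge1$
\[
1-e^{-\delta\lambda_l}\le|P(\lambda_l)-e^{-\delta\lambda_l}|
\le(1-e^{-\delta\lambda_l})|R(\lambda_l)| ,
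\]
so $|R(\lambda_l)|\ge1$. Differentiating \eqref{Perr} at $z=0$ gives
$\delta-2k^2\le\delta R(0)$. Therefore
\[
S(\delta)\le1-\omega_0+\frac{\omega_0\delta}{\delta-2k^2}
=1+\frac{k}{\delta-2k^2},
\]
and the right-hand side equals $\eps^{-2}$ at
$\delta=2k^2+k\eps^2/(1-\eps^2)$. On the other hand, $\xi_1\to0$ as
$\delta\downarrow2k^2$, since otherwise $P(z)-e^{-2k^2z}$ would have $k$
positive zeros besides its double zero at $0$. As $R$ has the same leading
coefficient as $P$, it follows that $R(0)\to0$ and $S(\delta)\to\infty$. The
intermediate value theorem finishes the proof.
\end{proof}

\begin{remark}
The computations in \cite{BKT} are consistent with the scale $\tau/k^2$. For the
anisotropic heat equation on the $40\times40\times40$ grid, where
$t\|A\|_1\approx10^6$, they report $101487$ matrix-vector products with $k=10$
and $33837$ with $k=30$. These are about $10149$ and $1128$ cycles, in the ratio
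$9.0=(30/10)^2$.
\end{remark}

\begin{proposition}[The sectorial case]\label{p:lem}
Let $0<\theta<\pi/2$. There is a constant $C$, depending on $\theta$ only, such
that for every $k\ge2$ there are problems of angle $\theta$, with arbitrarily
small $\eps$, in which all cycles have the same length
$\delta\le Ck^\alpha/L$.
\end{proposition}

\begin{proof}
We work with $L=2k^\alpha$ and the nodes $\xi_{i+1}=i^\alpha$,
$i=1,\dots,k-1$; the node $\xi_1$ will be small. Put
\[
\Pi(z)=\prod_{i=1}^{k-1}\Bigl(1-\frac{z}{i^\alpha}\Bigr),\qquad
\Omega=\{z\in LK_\theta:\ |z|\ge1/2\}.
\]

\emph{Step 1: $|z\Pi(z)|\ge c$ on $\partial\Omega$, where $c>0$ depends on
$\theta$ only.} For $|z|=L$ every factor of $\Pi$ has modulus at least one. For
$|z|=1/2$ we use $\prod_{i\ge1}(1-i^{-\alpha}/2)>0$. Now let
$z=\rho e^{\pm\ii\theta}$, $\rho\ge1/2$, and $\ell(u)=\log|1-zu^{-\alpha}|$. On
$(0,\infty)$ this function decreases from $+\infty$ to $\log\sin\theta$ and then
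increases to $0$. Since $|\arg(-z)|=\alpha\pi/2$,
\[
\int_0^\infty\ell(u)\,du=\frac{\pi}{\sin(\pi/\alpha)}\Re(-z)^{1/\alpha}=0 .
\]
As $\ell$ is first positive and then negative, $\int_0^k\ell\,du\ge0$. The total
increase of $\ell$ is $-\log\sin\theta$, so
\[
\sum_{i=1}^{k-1}\ell(i)\ge\log\sin\theta+\int_1^k\ell\,du
\ge\log\sin\theta-\int_0^1\ell\,du\ge\log\sin\theta-\log(1+\rho)-\alpha .
\]
Thus $|z\Pi(z)|\ge e^{-2}(\sin\theta)/3$ on the two straight sides.

\emph{Step 2: choice of $\delta$.} Take first $\xi_1=0$. Let $X$ be a sum of
independent exponential random variables with rates $\xi_2,\dots,\xi_k$. The
convolution formula in Lemma~\ref{l:real} reads
$\xi_2\cdots\xi_kF(s)=\mathbb E\max\{s-X,0\}$. Hence
\[
R_s(z)=-z\Pi(z)\bigl(s-\mu(s)\bigr),\qquad
0\le\mu(s)=\mathbb E\min\{s,X\}\le\bar\mu:=\sum_{i\ge1}i^{-\alpha}.
\]
We have
$z\int_0^\delta e^{-(\delta-s)z}s\,ds=\delta-(1-e^{-\delta z})/z$. So
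\eqref{Perr} and Step~1 give
\[
|P_\delta(z)|\ge c\bigl(\delta-4-\bar\mu/\cos\theta\bigr)-1=2
\quad\text{on }\partial\Omega,\qquad\text{for }
\delta:=4+\bar\mu/\cos\theta+3/c .
\]
This $\delta$ depends on $\theta$ only. By continuity in the nodes, $P=P_\delta$
still satisfies $|P|>1$ on $\partial\Omega$ for all sufficiently small
$\xi_1\in(0,\frac14\cos\theta)$. For such $\xi_1$ let
$E=\{z\in\Omega:|P(z)|\le1\}$. This compact set is symmetric about the real axis
and contains $\xi_2,\dots,\xi_k$ in its interior, and $|P|=1$ on
$\Gamma=\partial E\cup\{0\}$.

\emph{Step 3: existence of the weights.} We claim that for small $\xi_1$ the
origin of $\Cc^k$ lies in the convex hull of the vectors
$((z-\xi_i)^{-1})_{i=1}^k$, $z\in\Gamma$. If not, separation gives numbers $a_i$
with
\begin{equation}\label{sep}
\Re\sum_{i=1}^k\frac{a_i}{z-\xi_i}>0,\qquad z\in\Gamma .
\end{equation}
By the symmetry of $\Gamma$ we may replace the $a_i$ by their real parts. On
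$\Omega$ we have $0<\Re\,(z-\xi_1)^{-1}\le4$. Hence
\[
U(z)=4\max\{a_1,0\}+\Re\sum_{i=2}^k\frac{a_i}{z-\xi_i}
\]
is positive on $\partial E$. It is harmonic outside $E$, including at infinity,
so it is positive there too. In particular $a_1>0$ and $U(\infty)=4a_1$.
Harnack's inequality in the complement of $\Omega$ on the Riemann sphere gives
$U(0)\le4C_\Omega a_1$, with $C_\Omega$ independent of $\xi_1$. The left-hand
side of \eqref{sep} at $z=0$ is then at most $a_1(4C_\Omega-1/\xi_1)$, which is
negative for small $\xi_1$. This proves the claim.

Take a finite convex combination representing the origin and average it with its
conjugate. We obtain points $\lambda_l\in\Gamma$ and weights satisfying
\eqref{stat}. Lemma~\ref{l:stat} yields a problem whose cycles have length
$\delta=2\delta k^\alpha/L$.

\emph{Step 4: $\eps\to0$ as $\xi_1\to0$.} Let $\nu_0$ be the weight of the point
$0$. The real part of the last relation in \eqref{stat} with $i=1$ gives
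$\nu_0/\xi_1\ge c'(1-\nu_0)$, with $c'>0$ independent of $\xi_1$. Since
$R(0)=O(\xi_1)$, we get $\eps^{-2}\ge\nu_0/R(0)^2\to\infty$.
\end{proof}

\subsection{Problems with cycles limited by accuracy}
A cycle must be short if its starting vector has $k+1$ large components at well
separated eigenvalues. We return to normalization \eqref{norm}.

\begin{lemma}\label{l:acc}
Consider a problem of angle $\pi/2$ with normal $A$. Let
$\lambda_0,\dots,\lambda_k$ be nonzero eigenvalues with $|\lambda_i|\le a$ and
$|\lambda_i-\lambda_l|\ge\gamma|i-l|$, $\gamma>0$. If the corresponding
components of $w_j$ have moduli at least $\eta>0$, then
\[
h:=\min\Bigl\{\frac{\delta_j}{k+1},\frac1a\Bigr\}
\le\frac{700}{k\gamma\,\eta^{1/k}} .
\]
\end{lemma}

\begin{proof}
Let $0\le s\le(k+1)h$. We have $y_j(s)-y_j(0)=q(A)w_j$ for some $q$ of degree
$<k$. Since the residual norm is at most one on $[0,s]$,
$\|(f_s(A)-q(A))w_j\|\le s$, where $f_s(z)=(1-e^{-sz})/z$. Thus
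$|f_s(\lambda_i)-q(\lambda_i)|\le s/\eta$. The divided difference
$D(s)=f_s[\lambda_0,\dots,\lambda_k]$ does not change when $q$ is subtracted
from $f_s$, so
\[
|D(s)|\le\frac s\eta\sum_{i=0}^k\frac{1}{\gamma^k\,i!\,(k-i)!}
\le\frac{(k+1)h}{\eta}\Bigl(\frac{2e}{k\gamma}\Bigr)^k .
\]
On the other hand, $D(s)$ equals $(-1)^k/\prod_i\lambda_i$ plus a linear
combination of the functions $e^{-s\lambda_i}$. Write
$\prod_i(X-e^{-h\lambda_i})=\sum_{l=0}^{k+1}c_lX^l$. Then
$\sum_l|c_l|\le2^{k+1}$, and the exponentials cancel in the sum
\[
\Bigl|\sum_{l=0}^{k+1}c_lD(lh)\Bigr|
=h^{k+1}\prod_{i=0}^k|\varphi(-h\lambda_i)|\ge(h/4)^{k+1}.
\]
Here we used $|\varphi(z)|\ge3-e>1/4$ for $|z|\le1$. Comparing the two estimates
gives $h^k\le8(k+1)\eta^{-1}(16e/(k\gamma))^k$. It remains to note that
$8(k+1)\le16^k$ and $256e<700$.
\end{proof}

\begin{proposition}[A skew-symmetric problem]\label{p:skew}
For all $k\ge1$ and $\eps\le1/\tau$ there is a problem with a skew-symmetric
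matrix for which $J\ge c(\tau/k)\eps^{-1/k}$, where $c>0$ is an absolute
constant.
\end{proposition}

\begin{proof}
Let $A$ have the eigenvalues $\pm\lambda_l$, $\lambda_l=\ii l/(8k)$,
$l=1,\dots,8k$. Let all components of $w_0$ have modulus $2\eta$, where
$\eta=1/(8\eps\sqrt k)$. Call an index $l$ \emph{good} at time $s$ if the
component of $w(s)-e^{-sA}w_0$ belonging to $\lambda_l$ has modulus at most
$\eta$. For $s\le\tau/8$, \eqref{duh} bounds the norm of this vector by
$1/(8\eps)=\eta\sqrt k$. So at most $k$ indices are not good.

For $t_j<\tau/8$ put $\delta_j'=\min\{\delta_j,\tau/8-t_j\}$. We first show that
$\delta_j'<8\pi k$. Otherwise $w(t_j+8\pi k)=P(A)w_j$ with $\deg P\le k$. If $l$
is good at both times, then
$P(\lambda_l)=(-1)^l(1+z_1)/(1+z_2)$ with $|z_1|,|z_2|\le1/2$, and so
$(-1)^l\Re P(\lambda_l)>0$. At least $4k-1>k$ of the pairs $(l,l+1)$ consist of
such indices. The real polynomial $x\mapsto\Re P(\ii x)$ would change sign more
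than $k$ times, which is impossible.

Now apply Lemma~\ref{l:acc} to $k+1$ indices that are good at time $t_j$, with
$a=1$ and $\gamma=1/(8k)$. As $\eta^{-1/k}\le8\eps^{1/k}$,
\[
\delta_j'\le8\pi k\min\Bigl\{\frac{\delta_j}{k+1},1\Bigr\}
\le8\pi\cdot44800\,k\,\eps^{1/k}.
\]
The $\delta_j'$ add up to $\tau/8$, and the assertion follows.
\end{proof}

\begin{proposition}[A symmetric problem with many time scales]\label{p:multi}
Let $\tau\ge k\ge1$, $\eps>0$ and $N=1+\lfloor\log_2(\tau/k)\rfloor$. There is a
problem of angle $0$ for which
\[
J\ge10^{-5}\eps^{-1/k}N^{1-1/(2k)}-N .
\]
\end{proposition}

\begin{proof}
Put $\kappa=(\eps\sqrt N)^{1/k}$. The right-hand side is $N(10^{-5}/\kappa-1)$,
so we may assume $\kappa\le10^{-5}$. Let $A$ be diagonal with $N$ groups of
eigenvalues, group $i=0,\dots,N-1$ consisting of $2^{-i}l/(k+1)$,
$l=1,\dots,k+1$. Let all components of $w_0$ equal $\kappa^{-k}/\sqrt{k+1}$, so
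that $\|w_0\|=1/\eps$.

Each component of the integral in \eqref{duh} has modulus at most
$\int_0^\infty\lambda e^{-\sigma\lambda}d\sigma=1$. If $t_j\le2^ik$, the
components of $w_j$ in group $i$ are therefore at least
\[
\frac{(e\kappa)^{-k}}{\sqrt{k+1}}-1\ge(4\kappa)^{-k}-1\ge(8\kappa)^{-k}.
\]
Lemma~\ref{l:acc} with $a=2^{-i}$ and $\gamma=a/(k+1)$ gives
$\min\{\delta_j/(k+1),2^i\}\le11200\,\kappa\,2^i<2^i$. Hence
$\delta_j\le44800\,\kappa\,|I_i|$, where $I_i=[2^{i-1}k,2^ik)$. At least
$1/(44800\kappa)$ cycles are needed to cover $I_i$, and all but at most one of
them start in $I_i$. So $I_i$ contains at least $10^{-5}/\kappa$ points $t_j$.
The $N$ intervals $I_i$ are disjoint and lie in $[0,\tau)$.
\end{proof}

\subsection{Two-sided bounds}
\begin{proposition}\label{p:sharp}
There are absolute constants $c,C>0$, and constants $c_\theta',C_\theta'>0$
depending on $\theta$ only, such that the following holds for all $k\ge1$.
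\begin{enumerate}
\item[(i)] If $\eps\le\min\{1,1/\tau\}$, then
\[
c\Bigl(1+\frac\tau k\,\eps^{-1/k}\Bigr)\le\Jj_{\pi/2}(k,\tau,\eps)
\le C\Bigl(1+\frac\tau k\,\eps^{-1/k}\Bigr).
\]
\item[(ii)] If $0\le\theta<\pi/2$, $\tau\ge k$ and $\eps\le1/2$, then
\[
\frac ck\,Y\le\Jj_\theta(k,\tau,\eps)\le C_\theta'\,Y,\qquad
Y=\frac\tau k+\eps^{-1/k}\Lambda^{1-1/(2k)} .
\]
\item[(iii)] If $0\le\theta<\pi/2$, then
\[
\frac{c_\theta'}{k^\alpha}\le
\sup_{\eps>0}\,\limsup_{\tau\to\infty}\frac{\Jj_\theta(k,\tau,\eps)}{\tau}
\le C_\theta'\,\frac{(\log2k)^{\alpha-1}}{k^\alpha}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from Propositions~\ref{p:half} and \ref{p:skew} and from
$J\ge1$. The upper bounds in (ii) and (iii) are Proposition~\ref{p:main} with
$m=k$ and with $m=\max\{1,\lceil\log_2k\rceil\}$, respectively. For the lower
bounds note that $\Jj_\theta\ge\Jj_0$. In (ii), the number $N$ of
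Proposition~\ref{p:multi} satisfies $\Lambda/2\le N\le\tau/k$, so $Y$ is at most
an absolute constant times $\Jj_0+\tau/k$. By Proposition~\ref{p:cheb},
$\tau/k\le3k\Jj_0$. In (iii), use Proposition~\ref{p:cheb} if $\theta=0$ or
$k=1$, and Proposition~\ref{p:lem} otherwise.
\end{proof}

\section{Conclusions}\label{s:concl}
We have replaced the finiteness statement of \cite{BKT} by upper and lower
bounds on the number of RT restarts. In the ranges of
Proposition~\ref{p:sharp}, the costs of stiffness and of accuracy multiply for
the half plane. For a smaller sector they add, up to a logarithm of $\tau$ whose
power is determined exactly. In particular, for sectorial problems the work per
unit time is, in the long run, bounded independently of the tolerance.

Some questions are left open. We do not know whether the factor
$(\log2k)^{\alpha-1}$ is needed for the unmodified method. We have not shown
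that the minimum of \eqref{main} over $m$ is sharp when $k$ grows together with
$\tau$ and $1/\eps$. Finally, rounding errors are not covered by the analysis.

\end{document}
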